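\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage,parskip,enumitem,natbib,hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bO}{\bm{\Omega}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}

\title{The Price of Sharing Trees in Multivariate BART}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

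\begin{abstract}
Multivariate versions of Bayesian additive regression trees (BART) either share their trees across outcomes or give each outcome its own. Sharing is thought to be restrictive when the outcomes depend on different modifiers. We determine its worst-case cost over H\"older classes of smoothness at most one, in two regimes.

First let the dimensions and the number of trees be fixed, and let each coefficient surface be a sum of components on non-nested sets of modifiers. For every way of sharing the trees, the posterior under the Ro\v{c}kov\'a--Saha tree prior contracts at the exact rate $(\log n/n)^{1/(2+D)}$, where $D$ is the value of an explicit problem of scheduling components on trees. No prior with conditionally independent centered Gaussian leaves and a residual precision of bounded spectrum improves on this rate by more than $\sqrt{\log n}$. In this regime a few more trees remove the cost of sharing, and full sharing is the best use of a given number of trees.

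The conclusion reverses when the number of outcomes grows, up to a power of $n$ below one. For multivariate regression with uniform design in polynomial dimension, the best rate available with any number of shared trees is, up to logarithms, the univariate rate with $n$ replaced by $n/Q$. Here $\log Q$ is a R\'enyi entropy of the outcomes' modifier sets, taken to have common size and smoothness. The lower bound covers every tree prior whose Gaussian leaves have well-conditioned covariances and involve polylogarithmically many modifiers. A complexity prior attains it. The formula extends to unequal smoothness and to trees shared within clusters of outcomes.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Studies that record several outcomes on each unit, such as the responses of a cell line to a panel of drugs, are increasingly analyzed with multivariate versions of BART \citep{Chipman2010}. A general model for such data is the multivariate varying-coefficient model
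\begin{equation}\label{eq:model}
\bm y\mid \bx,\bz\sim \mathcal N_q\big(\bB(\bx)^\top\bz,\ \Omega^{-1}\big),
\end{equation}
with covariates $\bz\in\R^p$, effect modifiers $\bx\in[0,1]^d$, and a $p\times q$ matrix $\bB$ of unknown coefficient surfaces. Taking $\bz=1$ gives multivariate nonparametric regression. Taking $\bz$ to be an intercept and a treatment indicator gives a multivariate causal forest.

Each surface is represented by a sum of trees, so the analyst must decide which surfaces use which trees. At one extreme, all outcomes use the same partitions and each leaf carries a vector. At the other, each surface has a separate ensemble. \citet{GhoshDeshpande2026} built \texttt{multiVCBART} on the second choice. They argue that common partitions are too rigid for outcomes driven by different modifiers, and they support the argument with simulations. Their contraction theorem is an upper bound for their own prior, so it does not compare the two choices.

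The comparison is not obvious, because a shared forest can devote different trees to different outcomes. Does sharing slow the posterior down, or does it only change constants? Can the loss be repaired with more trees or a better tree prior? How different must the outcomes be before it matters? We answer these questions with upper and lower bounds that agree up to constants or logarithms.

\subsection{Related work}

Shared forests were introduced by \citet{Linero2020}, and were adapted to multivariate responses by \citet{Um2023} and \citet{McJames2025}. \citet{Esser2025} use one ensemble per outcome and link the outcomes through the residual covariance. \citet{Deshpande2024} and \citet{Ghosh2025} use one ensemble per coefficient of a univariate varying-coefficient model. In sparse linear regression, \citet{Negahban2011} showed that tying supports together can help or hurt, depending on their overlap.

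Most contraction theory for BART consists of upper bounds for one outcome \citep{RockovaSaha2019,Rockova2020,Jeong2023}. The results for additive functions make enough trees available to treat the components separately. Multivariate upper bounds are given by \citet{GhoshDeshpande2026} and \citet{Sarti2026}.

The closest lower bounds also concern one outcome. \citet{Tan2022} show that a single tree cannot exploit additive structure, and Proposition~\ref{prop:few} below adapts their volume argument. \citet{HeoJeong2026} give a truth at which axis-aligned BART contracts more slowly than their rotated version. They combine an approximation lower bound with posterior control of the number of leaves, as we do in Theorem~\ref{thm:fixed}(a). Our lower bounds for general priors use a different tool: an identity for determinantal sampling from randomized linear algebra \citep{Derezinski2020,Derezinski2021}. We know of no earlier lower bound that compares shared with outcome-specific forests.

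\subsection{Our contributions}

We find that sharing has two separate costs.

The first is \emph{congestion}. A tree that serves several outcomes must split on all of their modifiers at once. For fixed dimensions and a fixed number of trees, Theorem~\ref{thm:fixed} gives the exact worst-case rate for every way of sharing trees, as the solution of a scheduling problem. For example, suppose that $q$ outcomes are $\alpha$-H\"older, $\alpha\le1$, on disjoint sets of $k$ modifiers. Then $T$ shared trees contract at the rate
\[
(\log n/n)^{\alpha/(2\alpha+k\lceil q/T\rceil)} .
\]
The exact rate holds for a family of priors that contains \texttt{multiVCBART} with its untruncated horseshoe scales. The lower bound holds, up to $\sqrt{\log n}$, for all tree priors and all centered Gaussian leaf priors, as long as $\Omega$ has bounded spectrum. Congestion disappears once there are enough trees.

The second cost is \emph{variance}. A leaf created for one outcome gives every other outcome a parameter to estimate. This affects the rate when $q$ grows, and no number of trees removes it. Let a fraction $w_g$ of the outcomes be $\alpha$-H\"older on the $g$th of several distinct sets of $k$ modifiers. Theorem~\ref{thm:many} shows that the best mean squared error per outcome for a fully shared forest is, up to logarithms,
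\begin{equation}\label{eq:renyi}
\Big(\frac{Q}{n}\Big)^{2\alpha/(2\alpha+k)},\qquad
Q=\Big(\sum_g w_g^{\theta}\Big)^{1/(1-\theta)},\qquad \theta=\frac{k}{2\alpha+k}.
\end{equation}
Thus $\log Q$ is the R\'enyi entropy of order $\theta$ of the weights $w_g$. Outcome-specific trees attain \eqref{eq:renyi} with $Q=1$. This theorem assumes $\bz=1$, a uniform design, $q\le n^{1-\zeta}$ and polynomial $d$. Its lower bound is for Gaussian leaves that have well-conditioned covariances and involve few modifiers. Its upper bound uses a complexity prior and a fixed working precision matrix.

Section~\ref{sec:model} describes the architectures and priors. Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion} discusses them. All proofs are in the Supplementary Materials.

\section{Tree architectures for multivariate BART}
\label{sec:model}

Index the coefficient surfaces by $s=(j,r)$, where $j\le p$ and $r\le q$. An \emph{architecture} with $T$ trees is a list $\cA=(\cS_1,\dots,\cS_T)$ of non-empty sets of surfaces that together contain every surface. Tree $t$ \emph{serves} the surfaces in $\cS_t$. It partitions $[0,1]^d$ by hard axis-aligned splits into leaves $A_{t\ell}$, and each leaf carries a vector $\mu_{t\ell}\in\R^{\cS_t}$. The resulting forest is
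\begin{equation}\label{eq:forest}
B_s(\bx)=\sum_{t:\,s\in\cS_t}\ \sum_{\ell}\mu_{t\ell s}\,\one\{\bx\in A_{t\ell}\}.
\end{equation}
A leaf is \emph{active} if $\mu_{t\ell}\ne0$.

Under \emph{full sharing}, every tree serves every surface. In \texttt{multiVCBART}, each surface has $M$ trees that serve it alone, so $T=pqM$. A multivariate causal forest lies in between: some trees serve all the prognostic surfaces and the others serve all the treatment effects.

\subsection{Prior specification}

Our general lower bounds apply to the following class.

\begin{enumerate}[label=\textbf{P\arabic*},ref=P\arabic*]
\item\label{P1} \textbf{Gaussian forest priors.} A hyperparameter $\xi$ specifies finitely many finite trees, a positive semidefinite matrix $\Gamma_{t\ell}$ for each leaf, and $\Omega$. Given $\xi$, the leaf vectors are independent and $\mu_{t\ell}\sim\mathcal N(0,\Gamma_{t\ell})$. The law of $\xi$ is arbitrary and may depend on $n$ and on the design.
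\end{enumerate}

This class contains the tree prior of \citet{Chipman2010}, Dirichlet splitting probabilities, and any global--local scale mixture on the leaves. The upper bounds use two of its subclasses.

\begin{enumerate}[label=\textbf{P\arabic*},ref=P\arabic*,resume]
\item\label{P2} \textbf{Reference priors.} Tree $t$ has a vector $\bm\pi_t$ of positive splitting probabilities and a positive definite matrix $\Gamma_t$, and $\Gamma_{t\ell}=\Gamma_t$. The joint law of $(\bm\pi_t,\Gamma_t)_{t\le T}$ is arbitrary but does not depend on $n$. Given these, the trees are independent. A node at depth $u$ splits with probability $\gamma^u$, for a fixed $\gamma\in(0,1/2)$ \citep{RockovaSaha2019}. Its modifier is drawn from $\bm\pi_t$, and its cutpoint is uniform on the corresponding side of the node. Independently, $\Omega$ has a fixed density on the positive definite matrices that is bounded below near the true $\Omega_0$.
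\end{enumerate}

With continuous cutpoints, the prior in Section 2 of \citet{GhoshDeshpande2026} is a reference prior. Its horseshoe and graphical horseshoe scales need no truncation or tuning.

When $q$ grows we take $p=1$ and leave the number of trees free. A \emph{clustering} $\cU$ is a partition of the outcomes, and each tree serves exactly one cluster $U\in\cU$. A single cluster gives full sharing, and singleton clusters give outcome-specific trees. A leaf \emph{involves} a modifier if one of its ancestors splits on it.

\begin{enumerate}[label=\textbf{P\arabic*},ref=P\arabic*,resume]
\item\label{P3} \textbf{Complexity prior.} Each cluster independently receives a non-empty finite list of trees. Cutpoints are observed values, and each leaf involves at most $h$ modifiers. A list with $L$ leaves in total has probability proportional to $(12nd)^{-\kappa L}$. Leaf vectors are independent $\mathcal N(0,nI)$, and $\Omega$ is held fixed.
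\end{enumerate}

\section{Theoretical results}
\label{sec:theory}

\subsection{Notation and definitions}

We observe $n$ independent draws from \eqref{eq:model} with parameters $(\bB_0,\Omega_0)$, and $\E_0$ denotes expectation over the design and the responses. Let $Y$, $\eta$ and $\eta_0$ be the $n\times q$ matrices with rows $\bm y_i$, $\bB(\bx_i)^\top\bz_i$ and $\bB_0(\bx_i)^\top\bz_i$. We write $\|\cdot\|$ for the Frobenius norm and put $\|\eta\|_n^2=\|\eta\|^2/n$. For a fixed $\Lambda\ge1$, let $\cO_\Lambda=\{\Omega:\Lambda^{-1}I\preceq\Omega\preceq\Lambda I\}$.

For a non-empty set $J$ of modifiers and exponents $\alpha_k\in(0,1]$, let $\mathcal H(J,\alpha)$ be the set of functions on $[0,1]^d$ with
\[
|f|\le1,\qquad |f(\bx)-f(\bx')|\le\sum_{k\in J}|x_k-x_k'|^{\alpha_k}.
\]
Such a function depends only on the modifiers in $J$.

\subsection{A fixed number of outcomes}

\subsubsection*{Model assumptions}

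\begin{enumerate}[label=\textbf{A\arabic*},ref=A\arabic*]
\item\label{A1} \textbf{Design.} The dimensions $p,q,d$, the architecture $\cA$ and $\Omega_0\succ0$ are fixed. The pairs $(\bx_i,\bz_i)$ are i.i.d. The density of $\bx$ on $[0,1]^d$ is bounded away from zero and infinity, $\bz$ is bounded, and $\E[\bz\bz^\top\mid\bx]\succeq\kappa_zI$ for some $\kappa_z>0$.

\item\label{A2} \textbf{Components.} There is a fixed, finite, non-empty set $\cE$ of components. Component $e$ belongs to a surface $s_e$ and has modifiers $J_e$ and exponents $\alpha_e=(\alpha_{ek})_{k\in J_e}$. Distinct components of one surface satisfy $J_e\not\subseteq J_{e'}$. The class $\cF$ consists of all $\bB_0$ with $B_{0,s}=\sum_{e:\,s_e=s}f_e$ and $f_e\in\mathcal H(J_e,\alpha_e)$.
\end{enumerate}

The modifier sets of different surfaces may overlap in any way. Put $\nu_{ek}=1/\alpha_{ek}$ for $k\in J_e$ and $\nu_{ek}=0$ otherwise. A \emph{schedule} is a map $\phi:\cE\to\{1,\dots,T\}$ that sends each component to a tree serving its surface. Define
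\begin{equation}\label{eq:D}
D=D(\cA)=\min_{\phi}\ \max_{t\le T}\ \sum_{k=1}^d\ \max_{e:\,\phi(e)=t}\nu_{ek},
\qquad
\varepsilon_n=\Big(\frac{\log n}{n}\Big)^{1/(2+D)},
\end{equation}
where an empty maximum is zero. We call the sum over $k$ the \emph{load} of tree $t$. A grid that resolves all the components sent to that tree to accuracy $a$ has about $a^{-\mathrm{load}}$ cells.

\begin{theorem}[Exact rate for a fixed architecture]\label{thm:fixed}
Assume \ref{A1} and \ref{A2}.
\begin{enumerate}[label=(\alph*)]
\item For every reference prior \ref{P2}, there are constants $0<c<C$ such that
\[
\sup_{\bB_0\in\cF}\E_0\,\Pi\big(\|\eta-\eta_0\|_n>C\varepsilon_n\mid Y\big)\to0,
\qquad
\inf_{\bB_0\in\cF}\E_0\,\Pi\big(\|\eta-\eta_0\|_n\le c\,\varepsilon_n\mid Y\big)\to0 .
\]
\item For every $\Lambda$, there are $c>0$ and truths $\bB_{0,n}\in\cF$ such that every sequence of Gaussian forest priors \ref{P1} with architecture $\cA$ satisfies
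\[
\E_0\,\Pi\big(\|\eta-\eta_0\|_n\le c\,\varepsilon_n/\sqrt{\log n},\ \ \Omega\in\cO_\Lambda\mid Y\big)\to0 .
\]
\end{enumerate}
\end{theorem}

The lower bounds are the substance of the theorem. A forest need not follow a schedule. It can spread one component over several trees, use cancellation between trees, or divide the work differently in different regions. Lemma~\ref{lem:schedule} shows that none of this changes the exponent. For suitable truths, an accurate forest must follow some schedule at a fixed fraction of the points $\bx$, although that schedule may vary with $\bx$.

Let $D_\star=\max_e\sum_k\nu_{ek}$, so that $n^{-1/(2+D_\star)}$ is the usual minimax rate for the hardest single component.

\begin{corollary}[Comparison of architectures]\label{cor:fixed}
Assume \ref{A1} and \ref{A2}.
\begin{enumerate}[label=(\roman*)]
\item Every architecture has $D\ge D_\star$. Full sharing has $D=D_\star$ whenever $T$ is at least the number of distinct vectors $(\nu_{ek})_{k\le d}$.
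\item Among architectures with $T$ trees, full sharing has the smallest $D$.
\item Let $p=1$, and let each outcome have one $\alpha$-H\"older component on its own $k$ modifiers, disjoint from those of the others. Full sharing has $D=k\lceil q/T\rceil/\alpha$. Outcome-specific trees have $D=k/\alpha$.
\item Let one surface have $K$ univariate Lipschitz components, and let the other surfaces vanish. \texttt{multiVCBART} has $D=\lceil K/M\rceil$. Sharing its $pqM$ trees gives $D=\lceil K/(pqM)\rceil$.
\end{enumerate}
\end{corollary}

As an illustration, the ten-outcome simulation of \citet{GhoshDeshpande2026} has two bivariate and nine univariate components on thirteen distinct modifiers. For the Lipschitz class with that pattern, $T$ shared trees give $D=\max\{2,\lceil13/T\rceil\}$. Seven shared trees therefore attain the same worst-case rate as outcome-specific ensembles, and six do not.

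\subsection{A growing number of outcomes}

Corollary~\ref{cor:fixed}(i) suggests that one can always share and add trees. The constants in Theorem~\ref{thm:fixed} depend on $q$, however, and the next result shows that this dependence matters.

\subsubsection*{Model assumptions}

\begin{enumerate}[label=\textbf{B\arabic*},ref=B\arabic*]
\item\label{B1} \textbf{Design and growth.} We have $p=1$ and $\bz\equiv1$. The $\bx_i$ are i.i.d.\ uniform on $[0,1]^d$, and $\Omega_0\in\cO_\Lambda$. For a fixed $\zeta\in(0,1)$, $q\le n^{1-\zeta}$ and $d\le n^{1/\zeta}$.

\item\label{B2} \textbf{Groups.} The outcomes fall into groups $g$ with distinct, possibly overlapping, modifier sets $J_g$. Their sizes satisfy $1\le k_g\le\bar k$ and their exponents satisfy $\alpha_g\in[\underline\alpha,1]$, for fixed $\bar k$ and $\underline\alpha>0$. The class $\cF_n$ consists of all $\bB_0$ whose surfaces in group $g$ lie in $\mathcal H(J_g,\alpha_g)$, with exponent $\alpha_g$ in each coordinate.
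\end{enumerate}

The groups describe the truth, whereas the clusters are chosen by the analyst. Both may change with $n$. Let $w_{g|U}$ be the fraction of cluster $U$ that lies in group $g$, and define
\begin{equation}\label{eq:rho}
\rho_n(\cU)=\frac1{nq}\sum_{U\in\cU}|U|\sum_g\big(n\,w_{g|U}\big)^{\theta_g},
\qquad \theta_g=\frac{k_g}{2\alpha_g+k_g}.
\end{equation}
The loss is the mean squared error per outcome, $\mathrm{MSE}=\|\eta-\eta_0\|_n^2/q$.

\begin{theorem}[The price of sharing with any number of trees]\label{thm:many}
Assume \ref{B1} and \ref{B2}. Let $\cU$ be any clustering, and let $\bar k\le h\le n^{1/4}$. The constants below depend only on $\zeta,\bar k,\underline\alpha,\Lambda$ and, in (a), on $\kappa$.
\begin{enumerate}[label=(\alph*)]
\item Under the complexity prior \ref{P3}, with a constant $\kappa\ge8\Lambda^2+2$ and $\Omega$ fixed at any element of $\cO_\Lambda$,
\[
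\sup_{\bB_0\in\cF_n}\E_0\,\Pi\big(\mathrm{MSE}>C\rho_n(\cU)\log n\mid Y\big)\to0 .
\]
\item Consider any Gaussian forest priors \ref{P1} with clustering $\cU$, any fixed or random number of trees, and $\Omega$ fixed in $\cO_\Lambda$. Suppose that every leaf involves at most $h$ modifiers and has $\lambda_{\max}(\Gamma_{t\ell})\le\Lambda\,\lambda_{\min}(\Gamma_{t\ell})$. Then
\[
\inf_{\bB_0\in\cF_n}\E_0\,\Pi\Big(\mathrm{MSE}\le\frac{c\,\rho_n(\cU)}{h\log n}\ \Big|\ Y\Big)\to0 .
\]
\item Under full sharing, (b) remains true with an arbitrary prior on $\Omega\in\cO_\Lambda$. Suppose in addition that every group is a single outcome and that all groups have the same $(k_g,\alpha_g)$. Then the condition on the leaf covariances may be replaced by $\Gamma_{t\ell}=v_{t\ell}\Gamma$, with arbitrary random scalars $v_{t\ell}\ge0$ and an arbitrary random matrix $\Gamma\succeq0$.
\end{enumerate}
\end{theorem}

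The prior in (a) satisfies the conditions of (b), and it does not use the groups or their smoothness. So for polylogarithmic $h$, the best rate available with clustering $\cU$ is $\rho_n(\cU)$ up to logarithms. Trees of depth at most $h$ satisfy the restriction on leaves, and the restriction is void when $h\ge d$. Part (c) shows that, when all outcomes have different modifier sets, the loss cannot be avoided by giving each outcome its own horseshoe scale or by learning a common leaf covariance.

For singleton clusters, \eqref{eq:rho} is the average of the usual univariate rates $n^{-2\alpha_g/(2\alpha_g+k_g)}$. The next corollary compares other clusterings with that benchmark.

\begin{corollary}[Effective sample size]\label{cor:many}
Suppose that all groups in \ref{B2} have the same $(k,\alpha)$, and put $\theta=k/(2\alpha+k)$. Then
\[
\rho_n(\cU)=\big(Q(\cU)/n\big)^{2\alpha/(2\alpha+k)},\qquad
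Q(\cU)^{1-\theta}=\sum_{U\in\cU}\frac{|U|}{q}\sum_g w_{g|U}^{\theta}.
\]
We have $Q(\cU)\ge1$, with equality exactly when no cluster mixes groups. Under full sharing:
\begin{enumerate}[label=(\roman*)]
\item if there are $G$ groups of equal size, then $Q=G$;
\item if $u\le q/2$ outcomes each have their own modifier set and the others have a common one, then $\rho_n(\cU)\asymp(1+uq^{-\theta})\,n^{-2\alpha/(2\alpha+k)}$.
\end{enumerate}
\end{corollary}

By (ii), a vanishing fraction of unusual outcomes can be costly. For univariate Lipschitz surfaces, $\sqrt q$ of them multiply the rate for the average error by $q^{1/6}$.

Finally, congestion becomes severe when many outcomes share few trees. The following deterministic bound is in $L_2$ and applies to any fitting method.

\begin{proposition}[Too few shared trees]\label{prop:few}
Let $p=1$, $q\le d$ and $B_{0,r}(\bx)=x_r$. Every fully shared forest of $T$ trees, each with at most $n$ leaves, satisfies
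\[
\frac1q\sum_{r=1}^q\int_{[0,1]^d}(B_r-B_{0,r})^2\,d\bx\ \ge\ \frac1{12}\,n^{-2T/q}.
\]
In particular, consistency in this loss requires $q=o(T\log n)$.
\end{proposition}

\section{Discussion}
\label{sec:discussion}

Our results locate the advantage of outcome-specific trees. With few outcomes, a shared forest can be polynomially slower, but only for lack of trees, and \eqref{eq:D} says how many it needs. With many outcomes, the difficulty is that each leaf is paid for by every outcome it serves. Within the class of Theorem~\ref{thm:many}(b), no choice of tree prior, leaf scale or ensemble size avoids that cost. One must change which outcomes a leaf serves. This supports the design of \texttt{multiVCBART} for large, heterogeneous panels of outcomes.

The results have several limits. They are worst-case statements about posterior draws, and the lower bounds in Theorems~\ref{thm:fixed} and \ref{thm:many} do not apply to the posterior mean. They concern hard splits and smoothness at most one. Theorem~\ref{thm:many} leaves a gap of order $h\log^2n$, so it does not exclude logarithmic gains from sharing. Its upper bound is not proved for the default leaf variance or with a prior on a growing $\Omega$. We also do not have the exact rate when $q$ and $T$ grow together and both costs are present. Finally, when $d$ grows faster than any power of $n$, sharing may help substantially in finding the relevant modifiers. That regime is outside \ref{B1}.

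\newpage
\begin{center}{\large\textbf{Supplementary Materials}}\end{center}
\appendix
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{equation}{0}

\section{Proofs}

Throughout, $F=\eta_0$ and $E=Y-F$. We identify $n\times q$ matrices with vectors in $\R^{nq}$, and write $\bO$ for the linear map $\eta\mapsto\eta\Omega$. The orthogonal projection on a subspace $V$ is $P_V$; for $V\subseteq\R^n$ it acts on matrices column by column. ``With high probability'' means with probability tending to one. Constants $c,C$ may change from line to line.

\subsection{Auxiliary lemmas}

Under \ref{P1}, given $\xi$, we can write $\eta=W\beta$ with $\beta$ standard normal. The matrix $W$ has one column for each leaf and each column of $\Gamma_{t\ell}^{1/2}$. It holds the fitted values produced by placing that vector in that leaf. The posterior of $\eta$ given $\xi$ is $\mathcal N(\hat\eta,\Sigma)$, where
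\[
\Sigma=W(I+W^\top\bO W)^{-1}W^\top,\qquad \hat\eta=\Sigma\bO Y .
\]
Its expected loss is
\[
\mathcal R(\xi)=\|\hat\eta-F\|^2+\tr\Sigma .
\]
For any matrix $W$, put $S(W)=W(I+W^\top W)^{-1}W^\top=I-(I+WW^\top)^{-1}$. The second form shows that $S(W)$ increases with $WW^\top$ in the semidefinite order. For $\Omega\in\cO_\Lambda$, the first form gives
\begin{equation}\label{eq:sandwich}
\Lambda^{-1}S(W)\preceq\Sigma\preceq\Lambda S(W)\preceq\Lambda I .
\end{equation}

\begin{lemma}\label{lem:gauss}
If $\Omega\in\cO_\Lambda$, the posterior law of $\|\eta-F\|^2$ given $\xi$ has mean $\mathcal R(\xi)$ and variance at most $4\Lambda\mathcal R(\xi)$. In particular,
\[
\Pi\big(\|\eta-F\|^2\le\mathcal R(\xi)/2\mid Y,\xi\big)\le16\Lambda/\mathcal R(\xi).
\]
\end{lemma}

\begin{proof}
The variance is $2\tr\Sigma^2+4\langle\hat\eta-F,\Sigma(\hat\eta-F)\rangle$. Apply \eqref{eq:sandwich} and Chebyshev's inequality.
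\end{proof}

For the general lower bounds it therefore suffices to bound $\mathcal R(\xi)$ from below, simultaneously for all admissible $\xi$. The next identity is known \citep{Derezinski2020,Derezinski2021}, and we include its proof. It writes a Gaussian smoother as an average of least squares fits. However many leaves the forest has, these fits use only $\tr S(W)$ of them on average.

\begin{lemma}\label{lem:dpp}
For every matrix $W$ there is a random set $\cI$ of its columns such that $\E_\cI P_\cI=S(W)$ and $\E_\cI|\cI|=\tr S(W)$. Here $P_\cI$ is the projection on the span of those columns.
\end{lemma}

\begin{proof}
Expanding in principal minors gives $\det(I+WW^\top)=\sum_\cI\det(W_\cI^\top W_\cI)$. Draw $\cI$ with probability proportional to its term in this sum. Appending a column $u$ to $W$ gives
\[
\det(I+WW^\top+uu^\top)=\sum_\cI\det(W_\cI^\top W_\cI)\big(1+\|(I-P_\cI)u\|^2\big).
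\]
The left side also equals $\det(I+WW^\top)\{1+u^\top(I+WW^\top)^{-1}u\}$. Hence $\E_\cI(I-P_\cI)=(I+WW^\top)^{-1}$. The chosen columns are almost surely linearly independent, so $|\cI|=\tr P_\cI$.
\end{proof}

We also use a standard bound for quadratic forms \citep[see][]{Hsu2012}.

\begin{lemma}\label{lem:quad}
Let $\sigma$ have independent standard normal or independent Rademacher entries, and let $H\succeq0$. Then $\P(\sigma^\top H\sigma>2\tr H+4\|H\|_{\rm op}\,x)\le e^{-x}$ for all $x>0$.
\end{lemma}

\begin{proof}
Assume $H\ne0$, put $t=1/(4\|H\|_{\rm op})$, and let $g$ be an independent standard normal vector. Then
\[
\E e^{t\sigma^\top H\sigma}=\E e^{\sqrt{2t}\,g^\top H^{1/2}\sigma}\le\E e^{tg^\top Hg}=\det(I-2tH)^{-1/2}\le e^{2t\tr H}.
\]
Markov's inequality finishes the proof.
\end{proof}

Under \ref{A1}, boxes cut out at most $(n+1)^{2d}$ subsets of the design points. Given $L\ge1$ boxes, let $V\subseteq\R^n$ be spanned by the columns of $F$ and the vectors $(z_{ij}\one\{\bx_i\in A\})_{i\le n}$, where $j\le p$ and $A$ is one of the boxes. By Lemma~\ref{lem:quad} and a union bound, with high probability,
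\begin{equation}\label{eq:noise}
\|P_VE\|^2\le CL\log n\quad\text{for all $L\ge1$ and all choices of $L$ boxes.}
\end{equation}
The constant and the probability bound do not depend on $\bB_0$.

\subsubsection*{Approximation lower bounds}

\begin{lemma}[Scheduling lemma]\label{lem:schedule}
Assume \ref{A2} and fix an architecture. There is $c>0$ such that, for every $a\in(0,1]$, some $\bB^a\in\cF$ with $\max_s\|B^a_s\|_\infty\le|\cE|a$ has the following property. For every forest \eqref{eq:forest} with fewer than $ca^{-D}$ active leaves, the set
\[
\{\bx:\max_s|B_s(\bx)-B^a_s(\bx)|\ge ca\}
\]
has Lebesgue measure at least $1/2$.
\end{lemma}

\begin{proof}
Put $\delta=1/(12|\cE|)$, $m=\lceil d/\delta\rceil$ and $R=2T/\delta$. We ignore boundaries of boxes, which have measure zero.

\textbf{A generic pattern.} Fix a component $e$ and write $k_e=|J_e|$. Let $\mathcal W_e$ be the span of those functions on $\{1,\dots,m\}^{J_e}$ that are constant in at least one coordinate. Its dimension is at most $k_em^{k_e-1}\le\delta m^{k_e}$. So for each set of more than $\delta m^{k_e}$ indices, the arrays that agree on that set with a member of $\mathcal W_e$ form a proper subspace. Choose an array $\chi_e$ with entries in $[0,1]$ outside these finitely many subspaces. Then there is $c_1>0$, common to all $e$, such that
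\begin{equation}\label{eq:generic}
\#\{v:|\chi_e(v)-\omega(v)|<c_1\}\le\delta m^{k_e}\qquad\text{for every }\omega\in\mathcal W_e .
\end{equation}

\textbf{The truth.} For $k\in J_e$, cut the $k$th axis into intervals of length $H_{ek}=1/\lceil a^{-\nu_{ek}}\rceil$. Their products over $k\in J_e$ are the \emph{blocks} of $e$. Cut each side of a block into $m$ equal parts. This gives \emph{cells} indexed by $v\in\{1,\dots,m\}^{J_e}$.

Fix a Lipschitz function $b:[0,1]\to[0,1]$ that vanishes at $0$ and $1$ and equals one on $[\delta/2d,\,1-\delta/2d]$. If $\bx$ lies in cell $v$ of its block, at relative position $u\in[0,1]^{J_e}$, set
\[
f_e(\bx)=c_0\,a\,\chi_e(v)\prod_{k\in J_e}b(u_k).
\]
This function is bounded by $c_0a$ and is Lipschitz in $x_k$ with constant $Cc_0a^{1-\nu_{ek}}$. Since $\min\{a,\,a^{1-1/\alpha}t\}\le t^\alpha$, it lies in $\mathcal H(J_e,\alpha_e)$ for a small $c_0\le1$ that does not depend on $a$. Put $B^a_s=\sum_{e:\,s_e=s}f_e$. The \emph{core} of $e$ is the set where $\prod_kb(u_k)=1$. Its complement has measure at most $\delta$.

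\textbf{An accurate point lies near a corner of one of its leaves.} Fix a forest, and let $\mathcal G$ be the set where $\max_s|B_s-B^a_s|<c_0c_1a$. Fix $e$, put $s=s_e$, and consider the active leaves of the trees that serve $s$. Call a block a \emph{corner block} of such a leaf $A$ if, for every $k\in J_e$, an endpoint of the $k$th side of $A$ is interior to the $k$th side of the block. On any other block, $\one_A$ is constant in at least one coordinate of $J_e$. Let $\mathcal Z_e$ be the set of points $\bx$ that lie in one of these leaves $A$ and whose block is a corner block of $A$.

A \emph{stencil} is the set of $m^{k_e}$ points obtained by fixing a block, a relative position $u$, and the coordinates outside $J_e$, and letting $v$ vary. Take a stencil in the core. On it, $f_e=c_0a\chi_e$. Every other component of surface $s$ restricts to a member of $\mathcal W_e$, because $J_e\not\subseteq J_{e'}$. So does the indicator of every leaf for which the block is not a corner block. The remaining leaves contribute nothing outside $\mathcal Z_e$. Hence there is $\omega\in\mathcal W_e$ such that
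\[
B^a_s-B_s=c_0a(\chi_e-\omega)\quad\text{at the stencil points outside }\mathcal Z_e .
\]
By \eqref{eq:generic}, at most a fraction $\delta$ of the stencil lies in $\mathcal G\setminus\mathcal Z_e$. Integrating over stencils and adding the complement of the core shows that $\mathcal G\setminus\mathcal Z_e$ has measure at most $2\delta$.

\textbf{That leaf is usually small.} Call a leaf \emph{$e$-small} if its $k$th side is at most $RH_{ek}$ for every $k\in J_e$. If a leaf is not $e$-small, at most a fraction $2/R$ of its volume lies in its corner blocks. The leaves of one tree are disjoint, so such leaves contribute measure at most $2T/R=\delta$ to $\mathcal Z_e$. Therefore, outside a set of measure $3\delta$, each $\bx\in\mathcal G$ lies in an active $e$-small leaf of a tree serving $s_e$.

\textbf{Counting leaves.} Suppose that $\mathcal G$ has measure greater than $1/2$. Since $3\delta|\cE|=1/4$, the last conclusion holds for all $e$ at once on a set of measure at least $1/4$. For $\bx$ in that set, let $\phi_{\bx}(e)$ be a tree that supplies the $e$-small leaf. Then $\phi_{\bx}$ is a schedule, so some tree $t$ has load at least $D$.

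Tree $t$ has only one leaf containing $\bx$. That leaf is active, and it is $e$-small for every $e$ with $\phi_{\bx}(e)=t$. As $H_{ek}\le a^{\nu_{ek}}$, its volume is at most $R^da^D$. Active leaves of at most this volume thus cover a set of measure $1/4$, so there are at least $a^{-D}/(4R^d)$ of them. Take $c=\min\{c_0c_1,\,1/(4R^d)\}$.
\end{proof}

\begin{lemma}\label{lem:empirical}
Assume \ref{A1} and \ref{A2}. There is $c>0$ with the following property. Let $\bB_0=\bB^{a}$, where $a=a_n\to0$ and $a^{-D}\log n=o(n)$. Then, with high probability, every forest with fewer than $ca^{-D}$ active leaves has $\|\eta-F\|_n\ge ca$.
\end{lemma}

\begin{proof}
By \ref{A1} and the Paley--Zygmund inequality, there is $c_2>0$ such that $\P(|\bz^\top v|\ge c_2\|v\|\mid\bx)\ge c_2$ for all $v$. Combine this with Lemma~\ref{lem:schedule} and the lower bound on the density of $\bx$. For some $c_3>0$ and every forest in question, the set
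\[
\Big\{(\bx,\bz):\max_{r\le q}\big|\{(\bB-\bB_0)(\bx)^\top\bz\}_r\big|\ge c_3a\Big\}
\]
has probability at least $c_3$.

Put $L=\lceil ca^{-D}\rceil$. On any $n$ points, the traces of at most $L$ active leaves can be chosen in $\exp(O(L\log n))$ ways. Given these traces, the displayed set is a union of $2q$ sets, each defined by an inequality that is affine in at most $pL$ leaf values. By Sauer's lemma, the whole class therefore has shatter coefficient $\mathfrak s_n\le\exp(O(L\log n))=\exp(o(n))$.

The Vapnik--Chervonenkis inequality bounds the probability of a uniform deviation larger than $t$ by $8\mathfrak s_ne^{-nt^2/32}$ \citep[Chapters 12--13]{Devroye1996}. So with high probability every such set contains at least $c_3n/2$ observations. Decreasing $c$ finishes the proof.
\end{proof}

\subsubsection*{The reference posterior}

A \emph{dyadic grid tree} is a balanced tree with at least two leaves whose partition is a product of uniform dyadic partitions of the axes. The next lemma follows the prior mass and sieve scheme of \citet{Ghosal2000} and \citet{RockovaSaha2019}. Projections take the place of an entropy bound, so the leaf scales need no truncation.

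\begin{lemma}\label{lem:reference}
Assume \ref{A1} and \ref{P2}, and let $\bar\varepsilon=\bar\varepsilon_n\to0$ satisfy $n\bar\varepsilon^2\ge n^{1/4}$ for large $n$. Suppose that $\bB_0$ is entrywise within $\bar\varepsilon$, in supremum norm, of a forest $\bB^*$ of dyadic grid trees. Suppose that $\bB^*$ has at most $n\bar\varepsilon^2/\log n$ leaves, with values bounded by a fixed constant. Let $L$ be the total number of leaves of $\bB$. Then, uniformly over such $\bB_0$,
\[
\E_0\,\Pi\big(\|\eta-F\|_n\le C\bar\varepsilon,\ \ L\le Cn\bar\varepsilon^2/\log n\mid Y\big)\to1,
\]
where $C$ does not depend on the sequence $\bar\varepsilon_n$.
\end{lemma}

\begin{proof}
Let $\mathcal L(\eta,\Omega)$ be the log-likelihood ratio against the truth.

\textbf{The denominator.} With high probability, no coordinate of a design point is within $n^{-3}$ of a dyadic rational with denominator at most $n$. With fixed positive prior probability, the entries of all $\bm\pi_t$ and the eigenvalues of all $\Gamma_t$ lie in a fixed compact subset of $(0,\infty)$. On these events, impose three requirements:
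\begin{itemize}[nosep]
\item each tree has the shape and splitting modifiers of its counterpart in $\bB^*$;
\item cutpoints are within $n^{-3}$, and leaf values within $1/n$, of their targets;
\item $\|\Omega-\Omega_0\|\le1/n$.
\end{itemize}
All depths are at most $\log_2n$, so each node costs a prior factor of at least $n^{-C}$. The requirements therefore have prior probability at least $\exp(-Cn\bar\varepsilon^2)$.

When they hold, each entry of $\eta$ is within $C/n$ of the corresponding fitted value in $\eta^*$, the matrix given by $\bB^*$. We have $\|\eta^*-F\|^2\le Cn\bar\varepsilon^2$. With high probability, also $\|E\|^2\le Cn$ and $|\langle E\Omega_0,\eta^*-F\rangle|\le n\bar\varepsilon^2$. Thus $\mathcal L\ge-Cn\bar\varepsilon^2$ on this set, and
\begin{equation}\label{eq:denominator}
\int e^{\mathcal L}\,d\Pi\ge\exp(-C_1n\bar\varepsilon^2)\quad\text{with high probability.}
\end{equation}

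\textbf{The number of leaves.} There are at most $4^u$ tree shapes with $u$ internal nodes. In each, at least half of the internal nodes have depth at least $\log_2(u/4)$. Hence $\Pi(L>x)\le\exp(-cx\log x)$ for large $x$. Take $x=C_2n\bar\varepsilon^2/\log n$, so that $\log x\ge(\log n)/5$ eventually. By Fubini's theorem, $\E_0\int_{L>x}e^{\mathcal L}d\Pi=\Pi(L>x)$. With \eqref{eq:denominator} and $C_2$ large, this gives $\E_0\Pi(L>x\mid Y)\to0$.

\textbf{The error.} Suppose $L\le x$, and let $V$ be the space in \eqref{eq:noise} for the leaves of $\bB$. It contains the columns of $\eta-F$, and $\|P_VE\|^2\le\tau:=Cn\bar\varepsilon^2$. Put $Z=P_VE-(\eta-F)$ and $G=(E^\top E-\tau I)/n$. Then
\[
(Y-\eta)^\top(Y-\eta)\succeq nG+Z^\top Z,\qquad G=\Omega_0^{-1}+O_P(n^{-1/2}+\bar\varepsilon^2).
\]
Let $\Phi(\Omega)=\tr(\Omega G)-\log\det(\Omega G)-q$. It is the sum of $\lambda-1-\log\lambda\ge0$ over the eigenvalues $\lambda$ of $\Omega G$. With high probability $n\Phi(\Omega_0)\le\tau$, and so
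\[
2\mathcal L\le n\Phi(\Omega_0)+\tau\tr\Omega_0-n\Phi(\Omega)-\tr(\Omega Z^\top Z)\le C\tau-n\Phi(\Omega)-\tr(\Omega Z^\top Z).
\]
By \eqref{eq:denominator}, the posterior concentrates where $n\Phi(\Omega)+\tr(\Omega Z^\top Z)\le C_3n\bar\varepsilon^2$. There $\Phi(\Omega)\to0$, so $\Omega\succeq\Omega_0/2$ eventually. It follows that $\|Z\|^2\le Cn\bar\varepsilon^2$, and $\|\eta-F\|\le\|Z\|+\sqrt\tau$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}

Note that $D\ge1$ and $n\varepsilon_n^2/\log n=\varepsilon_n^{-D}$.

\textbf{Part (a), upper bound.} Take an optimal schedule $\phi$, and put $\bar\nu_{tk}=\max_{\phi(e)=t}\nu_{ek}$. Let tree $t$ be the dyadic grid whose $k$th side lies in $(\varepsilon_n^{\bar\nu_{tk}}/2,\ \varepsilon_n^{\bar\nu_{tk}}]$. Give an unused tree one split. Each tree has at most $2^d\varepsilon_n^{-D}$ leaves. On each leaf of tree $\phi(e)$, approximate $f_e$ by its value at the center. The error is at most $d\varepsilon_n$. Lemma~\ref{lem:reference} now applies with $\bar\varepsilon$ a constant multiple of $\varepsilon_n$.

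\textbf{Part (a), lower bound.} Take $\bB_0=\bB^a$ with $a=\delta\varepsilon_n$, for a small constant $\delta$. Apply Lemma~\ref{lem:reference} with $\bB^*=0$ and $\bar\varepsilon=|\cE|a$. The posterior concentrates on
\[
L\le Cna^2/\log n=C\delta^{2+D}a^{-D},
\]
where $C$ does not depend on $\delta$. For small $\delta$, Lemma~\ref{lem:empirical} gives $\|\eta-F\|_n\ge c\delta\varepsilon_n$ for all these forests.

\textbf{Part (b).} Take $\bB_0=\bB^a$ with $a=\varepsilon_n$, so that $\|F\|^2\le Cna^2$. Work on the events of \eqref{eq:noise} and Lemma~\ref{lem:empirical}, which do not depend on the prior. We claim that, for a small constant $\delta$, every $\xi$ with $\Omega\in\cO_\Lambda$ has
\begin{equation}\label{eq:claim}
\mathcal R(\xi)>\delta a^{-D}=\delta na^2/\log n .
\end{equation}
Part (b) then follows from Lemma~\ref{lem:gauss} by integrating over $\xi$.

Suppose that \eqref{eq:claim} fails for some $\xi$. Let a tilde denote multiplication by $\bO^{1/2}$, and put $S=S(\widetilde W)=\bO^{1/2}\Sigma\bO^{1/2}$. Then $S\widetilde Y=\bO^{1/2}\hat\eta$, so
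\[
\|S\widetilde Y-\widetilde F\|^2+\tr S\le\Lambda\delta a^{-D}.
\]
Apply Lemma~\ref{lem:dpp} to $\widetilde W$. The columns in $\cI$ come from at most $|\cI|$ leaves. Let $V$ be the space in \eqref{eq:noise} for those leaves. Every $n\times q$ matrix in the range of $P_\cI$ has its columns in $V$, so $\|P_\cI\widetilde E\|^2\le C|\cI|\log n$. Consequently
\[
\|S\widetilde E\|^2\le\langle\widetilde E,S\widetilde E\rangle=\E_\cI\|P_\cI\widetilde E\|^2\le C\tr S\,\log n\le C\delta na^2 .
\]
It follows that
\begin{equation}\label{eq:transfer}
\E_\cI\|(I-P_\cI)\widetilde F\|^2=\langle\widetilde F,\widetilde F-S\widetilde Y\rangle+\langle\widetilde F,S\widetilde E\rangle\le C\sqrt\delta\,na^2 .
\end{equation}
On the other hand, $\bO^{-1/2}P_\cI\widetilde F$ is the matrix of fitted values of a forest with architecture $\cA$ and at most $|\cI|$ active leaves. By Markov's inequality, $|\cI|\le2\Lambda\delta a^{-D}$ with probability at least $1/2$. For small $\delta$, Lemma~\ref{lem:empirical} then bounds the left side of \eqref{eq:transfer} below by $c^2na^2/(2\Lambda)$. This is a contradiction once $\delta$ is small enough. \qed

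\subsection{Proof of Theorem~\ref{thm:many}}

Write $\rho=\rho_n(\cU)$. For each cluster $U$ and each group $g$ that meets it, put
\[
m_{gU}=\big\lceil(nw_{g|U})^{1/(2\alpha_g+k_g)}\big\rceil,\qquad N_U=\sum_gm_{gU}^{k_g}.
\]
We have $nw_{g|U}\ge n/q\ge n^\zeta$. Also $\theta_g\ge1/3$, and $\theta_g$ is bounded away from one. Hence, for some fixed $\zeta'>0$,
\begin{equation}\label{eq:sizes}
m_{gU}^{2\alpha_g+k_g}\asymp nw_{g|U},\qquad N_U\le Cn^{1-\zeta'},\qquad \sum_U|U|N_U\asymp nq\rho\ge n^{1/3}.
\end{equation}

\subsubsection*{Part (a)}

Condition on the design, and put $\ell_0=\log(12nd)$. Here $\xi$ is just the collection of trees. At most $(4nd)^u$ trees have $u$ leaves, and there are at most $3^L$ ways to divide $L$ consecutive leaves into trees and clusters. So at most $e^{L\ell_0}$ values of $\xi$ have $L$ leaves in total.

We have $W=\sqrt n\,X$ for a matrix $X$ of zeros and ones. Let $\varrho\ge1$ be its rank. With tildes as above, the posterior probability of $\xi$ is proportional to
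\[
\Upsilon(\xi)=e^{-\kappa L\ell_0}\det(I+\widetilde W^\top\widetilde W)^{-1/2}
\exp\Big\{\tfrac12\|\widetilde E\|^2-\tfrac12\min_\beta\big(\|\widetilde Y-\widetilde W\beta\|^2+\|\beta\|^2\big)\Big\}.
\]
The integer matrix $X^\top X$ has a principal minor of order $\varrho$ that is at least one. Therefore
\[
\det(I+\widetilde W^\top\widetilde W)\ge\det(I+n\Lambda^{-1}X^\top X)\ge(n/\Lambda)^\varrho .
\]
Let $P_\xi$ project on the span of $\widetilde F$ and the columns of $\widetilde W$. The covariance of $\widetilde E$ is at most $\Lambda^2I$. By Lemma~\ref{lem:quad} with $x=2L\ell_0$ and a union bound, with high probability,
\begin{equation}\label{eq:noise-upper}
\|P_\xi\widetilde E\|^2\le\Lambda^2(4\varrho+8L\ell_0)\quad\text{for all }\xi .
\end{equation}
Put $u=\bO^{1/2}(F-\hat\eta)$, which lies in the range of $P_\xi$. The minimum in $\Upsilon$ is attained where $W\beta=\hat\eta$. It is thus at least
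\[
\|\widetilde E+u\|^2\ge\|\widetilde E\|^2+\tfrac12\|u\|^2-2\|P_\xi\widetilde E\|^2 .
\]
Since $\kappa\ge8\Lambda^2+2$ and $\mathcal R(\xi)\le\Lambda(\|u\|^2+\varrho)$, for large $n$ we obtain
\begin{equation}\label{eq:weight}
\Upsilon(\xi)\le\exp\{-2L\ell_0-\varrho-\|u\|^2/4\}\le\exp\{-2L\ell_0-\mathcal R(\xi)/(4\Lambda)\}.
\end{equation}

Now construct a competitor $\xi^*$. For each $U$ and each group $g$ that meets it, take the grid tree with $m_{gU}$ intervals along each modifier in $J_g$. Its partition of the design points can be obtained with observed cutpoints and no more leaves. In each leaf, give the outcomes of group $g$ their true values at the center of the grid cell, and give the other outcomes zero. By \eqref{eq:sizes}, there are $O(nq\rho)$ scalar leaf values, all bounded by one, and the fitted values $\eta^*$ satisfy
\[
\|\eta^*-F\|^2\le C\sum_U\sum_gn|U|w_{g|U}\,m_{gU}^{-2\alpha_g}\le Cnq\rho .
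\]
For $\xi^*$, both $L$ and $\varrho$ are $O(nq\rho)$, and $\|\widetilde W\|_{\rm op}$ is polynomial in $n$. Insert these leaf values in the minimum, and use \eqref{eq:noise-upper} for the cross term. This gives $\Upsilon(\xi^*)\ge\exp(-Cnq\rho\log n)$.

Because $\sum_\xi e^{-2L\ell_0}\le1$, \eqref{eq:weight} shows that the posterior concentrates on $\mathcal R(\xi)\le C'nq\rho\log n$. The variance bound in Lemma~\ref{lem:gauss} and Chebyshev's inequality finish the proof. All bounds are uniform over $\cF_n$.

\subsubsection*{Part (b)}

\textbf{A random truth.} Fix a cluster $U$. For each group $g$ that meets it, divide $[0,1]^{J_g}$ into $m_{gU}^{k_g}$ equal cubes $\mathcal C$, and put
\[
\psi_{g\mathcal C}(\bx)=\one\{\bx_{J_g}\in\mathcal C\}\prod_{k\in J_g}\sqrt{2m_{gU}}\,\sin(2\pi m_{gU}x_k).
\]
These $N_U$ functions are orthonormal in $L_2([0,1]^d)$. For two different groups, this follows by integrating over a modifier that lies in only one of the two sets. For an outcome $r\in U$ in group $g$, let
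\[
B_{0,r}=\Big(\frac{c_0}{nw_{g|U}}\Big)^{1/2}\sum_{\mathcal C}\sigma_{r\mathcal C}\,\psi_{g\mathcal C},
\]
with independent Rademacher signs $\sigma_{r\mathcal C}$. By \eqref{eq:sizes}, this function is bounded by $C\sqrt{c_0}\,m_{gU}^{-\alpha_g}$ and has Lipschitz constant at most $C\sqrt{c_0}\,m_{gU}^{1-\alpha_g}$. So $\bB_0\in\cF_n$ for a small constant $c_0$. It suffices to prove the claim on average over the signs.

Let $\Psi_U$ be the $n\times N_U$ matrix of values $\psi_{g\mathcal C}(\bx_i)$. Its rows are independent, have identity second moment, and have squared norm at most $2^{\bar k}N_U$. By the matrix Chernoff inequality \citep[Theorem 1.1]{Tropp2012},
\begin{equation}\label{eq:gram}
\tfrac n2I\preceq\Psi_U^\top\Psi_U\preceq2nI
\end{equation}
fails with probability at most $2N_U\exp(-cn/N_U)$. By \eqref{eq:sizes}, it holds for all clusters with high probability. Write $F_U$ for the columns of $F$ in $U$. On this event $\|F_U\|^2\ge c_0|U|N_U/2$, and so
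\begin{equation}\label{eq:energy}
\|F\|^2\ge c\,nq\rho .
\end{equation}

\textbf{Few leaves capture little signal.} Condition on a design satisfying \eqref{eq:gram}. Let $V\subseteq\R^n$ have dimension at most $L$. Then $\|P_VF_U\|^2=\sigma^\top H\sigma$ for a matrix $H\succeq0$ with one diagonal block per outcome. Group $g$ contributes $|U|w_{g|U}$ blocks, and $w_{g|U}\ge1/|U|$. Hence
\[
\|H\|_{\rm op}\le2c_0|U|,\qquad
\tr H=\frac{c_0|U|}{n}\tr(P_V\Psi_U\Psi_U^\top)\le2c_0|U|L .
\]
Leaves that involve at most $h$ modifiers cut out at most $e^{\ell_1}$ subsets of the design points, where $\ell_1=h\log\{d(n+1)^2\}\asymp h\log n$. Apply Lemma~\ref{lem:quad} with $x=2L\ell_1$ to the signs and to the noise, and take a union bound. With high probability,
\begin{equation}\label{eq:capture}
\|P_VF_U\|^2+\|P_V(E\Omega)_U\|^2\le C\ell_1|U|L
\end{equation}
for all clusters $U$, all $L$, and all spaces $V$ spanned by the indicator vectors of $L$ such leaves.

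\textbf{From few leaves to any number.} Fix any admissible $\xi$. Let $W_U^+$ have one column $\lambda_{\max}(\Gamma_{t\ell})^{1/2}\one_{A_{t\ell}}\in\R^n$ for each leaf serving $U$, and put $S_U^+=S(W_U^+)$. The prior covariance $WW^\top$ is block diagonal over clusters. Its block for $U$ lies between $\Lambda^{-1}I_{|U|}\otimes W_U^+W_U^{+\top}$ and $I_{|U|}\otimes W_U^+W_U^{+\top}$. So the corresponding block of $S(W)$ lies between $\Lambda^{-1}I_{|U|}\otimes S_U^+$ and $I_{|U|}\otimes S_U^+$. With \eqref{eq:sandwich}, the lower bound gives
\[
\sum_U|U|\tr S_U^+\le\Lambda^2\tr\Sigma\le\Lambda^2\mathcal R,\qquad\text{where }\mathcal R=\mathcal R(\xi).
\]
Now use the upper bound, apply Lemma~\ref{lem:dpp} to each $W_U^+$, and average \eqref{eq:capture} over the random set of leaves. We get
\[
\langle F,\Sigma F\rangle+\langle\bO E,\Sigma\bO E\rangle\le C\ell_1\sum_U|U|\tr S_U^+\le C\ell_1\mathcal R .
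\]
Recall that $\hat\eta=\Sigma\bO(F+E)$. The Cauchy--Schwarz inequality for the form $\Sigma$ gives
\[
\|F\|^2-\|F\|\sqrt{\mathcal R}\ \le\ \langle F,\hat\eta\rangle\ \le\ C\sqrt{\ell_1\mathcal R}\,\big(\|F\|+\sqrt{\ell_1\mathcal R}\big).
\]
Therefore $\mathcal R\ge c\|F\|^2/\ell_1$, and \eqref{eq:energy} yields
\begin{equation}\label{eq:final}
\mathcal R(\xi)\ge\frac{c\,nq\rho}{h\log n}\quad\text{for every admissible }\xi .
\end{equation}
The right side diverges, by \eqref{eq:sizes} and $h\le n^{1/4}$. Lemma~\ref{lem:gauss} proves (b).

\subsubsection*{Part (c)}

With a single cluster, take the event \eqref{eq:capture} for $\Omega=I$. Since $\|P_VE\Omega\|\le\Lambda\|P_VE\|$, it implies \eqref{eq:capture} for all $\Omega\in\cO_\Lambda$ at once, with a larger constant. The rest of the proof of (b) is unchanged. This proves the first assertion.

For the second, write $N=N_U$, so that $qN\asymp nq\rho$. The outcomes now use disjoint sets of columns of $\Psi_U$, and each coefficient vector has squared norm $c_0N/n$. By \eqref{eq:gram}, $F^\top F\succeq(c_0N/2)I$.

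Fix $\xi$. Let the orthogonal matrix $O$ diagonalize $\Omega^{1/2}\Gamma\Omega^{1/2}$, with eigenvalues $\lambda_1\le\dots\le\lambda_q$, and put $G=\Omega^{1/2}O$. Let $W^+$ have columns $v_{t\ell}^{1/2}\one_{A_{t\ell}}$, and put $S_r=S(\lambda_r^{1/2}W^+)$. Given $\xi$, the columns of $\eta G$ are independent under the posterior. Column $r$ has mean $S_r(YG)_r$ and covariance $S_r$, and $S_1\preceq\dots\preceq S_q$. For $r_*=\lceil q/2\rceil$ it follows that
\[
\tfrac q2\tr S_{r_*}\le\sum_r\tr S_r\le\Lambda\mathcal R .
\]
Let $G_1$ consist of the first $r_*$ columns of $G$, and put $F'=FG_1$ and $E'=EG_1$. Then $\|F'\|^2\ge c_0qN/(4\Lambda)$. Use $S_r\preceq S_{r_*}$ for $r\le r_*$, then Lemma~\ref{lem:dpp} and \eqref{eq:capture}:
\[
\langle F',\hat\eta G_1\rangle=\sum_{r\le r_*}\langle F'_r,S_r(F'_r+E'_r)\rangle
\le2\langle F',S_{r_*}F'\rangle+\langle E',S_{r_*}E'\rangle
\le C\ell_1q\tr S_{r_*}\le C\ell_1\mathcal R .
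\]
The left side is at least $\|F'\|^2-\|F'\|\sqrt{\Lambda\mathcal R}$. This gives \eqref{eq:final} again, and Lemma~\ref{lem:gauss} completes the proof. \qed

\subsection{Proofs of the corollaries and of Proposition~\ref{prop:few}}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
The tree that receives component $e$ has load at least $\sum_k\nu_{ek}$. Equality holds if it receives only components with the same vector $(\nu_{ek})_k$. This proves (i). Under full sharing every map $\phi$ is a schedule, which proves (ii). In (iii) and (iv) the modifier sets are disjoint, so loads add. The best schedule then spreads the equal components as evenly as possible over the trees that can serve them.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:many}]
The formula follows from \eqref{eq:rho}, because $1-\theta=2\alpha/(2\alpha+k)$. For $w\in[0,1]$ we have $w^\theta\ge w$, with equality only at $0$ and $1$. This gives the statement about $Q=1$. The sum $\sum_gw_g^\theta$ equals $G^{1-\theta}$ in (i) and $(1-u/q)^\theta+uq^{-\theta}$ in (ii).
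\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:few}]
The common refinement of the trees consists of at most $n^T$ boxes, and $\bB$ is constant on each. Consider a box with sides $u_1,\dots,u_d$ and volume $v$. The mean of $q^{-1}\sum_r(B_r-x_r)^2$ over it is at least
\[
\frac1{12q}\sum_{r\le q}u_r^2\ \ge\ \frac1{12}\Big(\prod_{r\le q}u_r\Big)^{2/q}\ \ge\ \frac{v^{2/q}}{12}.
\]
The volumes sum to one, so Jensen's inequality gives $\sum v^{1+2/q}\ge n^{-2T/q}$.
\end{proof}

\end{document}
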